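# WORST-GROUP LEARNING IS NO HARDER THAN AUDITING: WHEN GROUP EXPLOSION CAN BE AVOIDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data annotated with $K$ attributes of $G$ values each falls into $N=G^K$ cells. For a class of VC dimension $d$, learning a predictor whose worst-cell risk is within $\varepsilon$ of optimal takes $\tilde\Theta((d+N)/\varepsilon^2)$ samples, even when the learner chooses which cells to sample. Avoiding this group explosion requires an assumption on how risk varies across cells. We determine which convex assumptions suffice. For every closed convex set of admissible risk tables containing the constant tables, worst-group learning costs $d/\varepsilon^2$ plus the cost of *auditing*, that is, estimating the worst-group risk of one fixed model. This holds up to factors polynomial in $\log(dN/\varepsilon)$ and constant factors in the accuracy. Both costs are governed by an explicit effective number of groups $\kappa$, which replaces $N$ in the upper and the lower bound. The result holds even when the individual group risks cannot be estimated. Worst-cell learning therefore needs only polynomially many samples when attributes interact at bounded order, or when their effects compound (supermodular risk). It needs exponentially many when their effects saturate (submodular risk), even if no attribute changes the risk by more than $3/K$. Without convexity, learning can be exponentially harder than auditing.

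## 1 INTRODUCTION

A medical image comes with a scanner type, a body region and a clinical task. A driving scene comes with weather, lighting and a road type. A model can fail on any combination of such attributes. Group Distributionally Robust Optimization (Group DRO; Sagawa et al., 2020) minimizes the largest group risk, but there are exponentially many combinations to treat as groups. Anonymous (2027) call this problem **group explosion** and propose Dimension-wise DRO, which trains against one attribute at a time. Their analysis concerns single-attribute groups, while their experiments measure the worst cell of the Cartesian product.

These two criteria can be far apart. Take $K$ independent uniform attributes $x_k\in\{\pm1\}$. A model with cell risk $\frac12+\frac1{2K}\sum_kx_k$ beats a model with constant risk $\frac12+\frac1K$ on every single-attribute group, yet its worst cell has risk $1$. This leaves a basic question: *when can worst-cell robustness be learned without paying for every cell?*

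Existing theory falls mainly into two lines. *Multi-distribution learning* lets the learner sample groups on demand (Blum et al., 2017). Haghtalab et al. (2022) obtained the rate $\tilde O((\log|\mathcal H|+N)/\varepsilon^2)$ for finite classes. Answering a question of Awasthi et al. (2023), Zhang et al. (2024) obtained $\tilde O((d+N)/\varepsilon^2)$ for VC classes, and Peng (2024) obtained this rate up to subpolynomial factors. *Multi-group learning* allows exponentially many overlapping groups, at a cost inversely proportional to their mass (Rothblum & Yona, 2021; Tosh & Hsu, 2022). On $N$ disjoint cells, the bounds of both lines are at least linear in $N$.

We answer the question for all convex structural assumptions at once, with an algorithm that has three components. **First**, it replaces estimates of group risks by affine upper bounds, called certificates, which are cheap to evaluate. **Second**, it removes hypotheses whose risk exceeds a target, using a test whose cost does not depend on $N$. **Third**, it refines its accuracy recursively. The main technical step, Lemma A.3, shows that each refinement needs only polylogarithmically many reweightings of the groups. Our contributions are:

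- We characterize the sample complexity of worst-group learning for every convex structure, and show that it equals that of auditing plus that of single-distribution learning, up to polylogarithmic factors and a rescaling of $\varepsilon$. The $\tilde O((d+N)/\varepsilon^2)$ bound for classification is the case with no structure.
- We identify assumptions on Cartesian-product groups that remove group explosion, and others that do not. We also show that neither convexity nor all dependence on $\log N$ can be dropped.

Several ingredients have precedents. Recursion combined with filtering is due to Peng (2024), whose algorithm estimates all $N$ risks in every round. Obtaining affine estimators on convex sets by duality goes back to Donoho (1994) and Juditsky & Nemirovski (2009). Our parameter $\kappa$ is a relative of the decision-estimation coefficient. Our bounds for auditing and for *finite* classes use a form of exploration by optimization (Lattimore & Szepesvári, 2020; Foster et al., 2022; Chen & Rakhlin, 2025). That method may change its group weights arbitrarily after each sample, so it does not by itself give an additive bound for VC classes. Kearns et al. (2018) relate auditing and learning for subgroup fairness, but their equivalence is computational.

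## 2 PRELIMINARIES

In this section, we define the learning problem, the auditing problem and the parameter that governs both.

### 2.1 STRUCTURED GROUP DRO

There are $N\ge2$ unknown distributions $P_1,\dots,P_N$ on a space $\mathcal Z$. We identify a hypothesis with its error indicator $h:\mathcal Z\to\{0,1\}$. The class $\mathcal H$ has VC dimension at most $d\ge1$ and satisfies the usual measurability conditions. The *risk profile* of $h$ is the vector $r_h(g)=\mathbb E_{P_g}h$, and a mixture $\mu$ over $\mathcal H$ has profile $r_\mu=\mathbb E_{h\sim\mu}r_h$. Write
$$M(f)=\max_gf(g),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}M(r_h),\qquad \Lambda=\log(eN).$$

A *structure* is a known closed convex set $\mathcal F\subseteq[0,1]^N$ containing all constant profiles. We assume that $r_h\in\mathcal F$ for every $h\in\mathcal H$. Convexity means that the assumption is preserved when models are mixed. Additivity, bounded interaction order, monotonicity, Lipschitz continuity, supermodularity and submodularity all define structures.

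- A **learner** adaptively chooses groups $g$, receives independent samples from $P_g$, and outputs a mixture $\mu$. It succeeds if $M(r_\mu)\le\mathrm{OPT}+\varepsilon$. Let $\mathrm{Learn}(d,\varepsilon)$ be the least sample budget with which every such class has a learner that succeeds with probability $0.99$ on all instances satisfying the assumption.
- An **auditor** faces one unknown $f\in\mathcal F$. It adaptively chooses groups $g$ and sees only independent $\mathrm{Bernoulli}(f(g))$ error bits. Let $\mathrm{Audit}(\varepsilon)$ be the least budget with which it can estimate $M(f)$ within $\varepsilon$ with probability $0.99$.

Let $\Delta$ be the probability simplex on $[N]$. For strictly positive $\pi\in\Delta$ and $\rho>0$, the KL-regularized risk of $u\in\mathbb R^N$ is
$$\Phi_{\pi,\rho}(u)=\rho\log\sum_g\pi(g)e^{u(g)/\rho}=\max_{p\in\Delta}\big\{\langle p,u\rangle-\rho\,\mathrm{KL}(p\|\pi)\big\}.\tag{1}$$
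It is nonincreasing in $\rho$. For uniform $\pi$, we have $M(u)\le\Phi_{\pi,\rho}(u)+\rho\Lambda$. Inequalities and scalar operations on vectors are coordinatewise.

### 2.2 THE EFFECTIVE NUMBER OF GROUPS

For $q\in\Delta$, let $\|u\|_q^2=\sum_gq(g)u(g)^2$.

**Definition 2.1.** For $\varepsilon\ge0$, let $\kappa(\varepsilon)$ be the least $\kappa\ge1$ such that every $\bar f\in\mathcal F$ admits some $q\in\Delta$ with
$$M(f)\le M(\bar f)+\varepsilon+\sqrt\kappa\,\|f-\bar f\|_q\qquad\text{for all }f\in\mathcal F.\tag{2}$$

The least value exists by compactness of $\Delta$, and it is nonincreasing in $\varepsilon$. Uniform $q$ gives $\kappa\le N$. Informally, someone who guesses the profile $\bar f$ can choose a sampling design $q$ that exposes any profile with a substantially worse worst group. The design may depend on the guess, and it need not detect other errors in the guess.

## 3 METHOD

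We first introduce certificates (Section 3.1), then the training procedure (Section 3.2), and then the guarantees (Section 3.3).

### 3.1 CERTIFICATES

A *certificate of cost $s$* is a triple $U=(b,A,q)\in\mathbb R^N\times\mathbb R^{N\times N}\times\Delta$ whose affine map $Uf=b+Af$ satisfies
$$Uf\ge f\quad\text{for all }f\in\mathcal F,\qquad\qquad b_g^2+\sum_j\frac{A_{gj}^2}{q(j)}\le s\quad\text{for all }g.$$
Here $0/0=0$ and $a/0=\infty$ for $a>0$. The set $\mathcal U_s$ of these triples is compact and convex, since $(a,q)\mapsto a^2/q$ is convex and lower semicontinuous.

A single error bit evaluates a certificate on all groups at once. If $j\sim q$ and $Y\sim\mathrm{Bernoulli}(f(j))$, then
$$\tilde X(g)=b_g+A_{gj}Y/q(j)\tag{3}$$
has mean $(Uf)(g)$ and second moment at most $2s$, for every $g$.

### 3.2 RECURSIVE TRAINING

Fix a target risk $v\in[0,1]$, to be chosen later by bisection. Suppose that we can already reach worst-group risk $v+\alpha$ and want to reach $v+O(\varepsilon)$. We keep Hedge weights $\pi$ on the groups and use three subroutines.

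- **Weights** (Lemma A.3) converts $\pi$ into a second distribution $w$, without using samples. Every $f\in\mathcal F$ with $M(f)\le v+\alpha$ and $\langle w,(f-v)_+\rangle\le\varepsilon$ has a cheap certificate whose regularized risk under $\pi$ is at most $v+O(\varepsilon)$.
- **Estimate** (Corollary A.4) uses error bits from such an $f$ to find an approximate upper bound $u$ on $f$ with similarly small regularized risk.
- **Filter** (Lemma A.5) removes all $h$ with $\langle w,(r_h-v)_+\rangle>\varepsilon$, while keeping any one fixed hypothesis that meets the target.

The distribution $w$ may be very different from $\pi$, because $\pi$ can be spread over groups whose individual risks are too expensive to learn.

**Algorithm 1** $\mathrm{Train}(V,\varepsilon)$ with target $v$

> **Input:** nonempty $V\subseteq\mathcal H$ and accuracy $\varepsilon$
> **Parameters:** $R=1000\Lambda^2$, $T=\lceil400R\Lambda^2\rceil$, $\alpha=100R\varepsilon$, $\rho=32\alpha\Lambda$
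>
> 1. If $100\varepsilon\ge1$, return any $h\in V$.
> 2. Let $\pi_1$ be uniform. For $t=1,\dots,T$:
>    - $w_t\leftarrow\mathrm{Weights}(\pi_t)$
>    - $V_t\leftarrow V\cap\mathrm{Filter}(w_t)$; if $V_t$ is empty, abort the entire run
>    - $\mu_t\leftarrow\mathrm{Train}(V_t,R\varepsilon)$
>    - $u_t\leftarrow\mathrm{Estimate}(\pi_t,w_t,\mu_t)$
>    - $\pi_{t+1}(g)\propto\pi_t(g)\exp(u_t(g)/(2\rho))$
> 3. Return $\frac1T\sum_t\mu_t$.

There are at most $R^2/2$ recursive calls, and the subroutines are about $R^2$ times cheaper at the next level. The sample cost therefore decreases geometrically with depth.

### 3.3 THEORETICAL GUARANTEES

All implicit constants below are universal. In particular, they do not depend on $\mathcal F$.

**Can $\kappa$ replace the number of groups?** Definition 2.1 only concerns checking a correct guess about a single model. The first theorem shows that this suffices to learn an entire VC class with no such guess.

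**Theorem 3.1 (Upper Bounds).** *Let $\mathcal F$ be any structure, let $\varepsilon,\delta\in(0,\frac12]$, and put $L=\log(dN/(\varepsilon\delta))$. Each of the following can be achieved with probability at least $1-\delta$.*

*(a) A learner finds $\mu$ with $M(r_\mu)\le\mathrm{OPT}+\varepsilon$ using*
$$O\!\left(\frac{d\,L^8+\kappa(\varepsilon/102)\,L^{16}}{\varepsilon^2}\right)\text{ samples.}$$

*(b) For finite $\mathcal H$, it suffices to use $O\big((\log|\mathcal H|+\kappa(\varepsilon/11)\log(N/\delta))/\varepsilon^2\big)$ samples, even to compete with the best mixture.*

*(c) An auditor estimates $M(f)$ within $\varepsilon$ using $O\big(\kappa(\varepsilon/7)\log(N/\delta)/\varepsilon^2\big)$ samples.*

**Could another method exploit the structure better?** The next theorem applies separately to every structure and covers all adaptive algorithms.

**Theorem 3.2 (Lower Bounds).** *For every structure and $0<\varepsilon\le10^{-5}$,*
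$$\mathrm{Audit}(\varepsilon)=\Omega\!\left(\frac{\kappa(12\varepsilon)}{\varepsilon^2\log(1/\varepsilon)}\right),\qquad \mathrm{Learn}(d,\varepsilon)=\Omega\!\left(\frac d{\varepsilon^2}+\frac{\kappa(12\varepsilon)}{\varepsilon^2\log(1/\varepsilon)}\right).$$

Eliminating $\kappa$ gives the main result.

**Theorem 3.3 (Learning Equals Auditing).** *There are universal constants $c,C>0$ such that, for every structure, every $d\ge1$ and every $0<\varepsilon\le10^{-5}$, with $L=\log(dN/\varepsilon)$,*
$$c\left(\frac d{\varepsilon^2}+\frac{\mathrm{Audit}(C\varepsilon)}{L^2}\right)\le\mathrm{Learn}(d,\varepsilon)\le CL^{17}\left(\frac d{\varepsilon^2}+\mathrm{Audit}(c\varepsilon)\right).$$

The proofs are in Appendix A.

## 4 CARTESIAN-PRODUCT GROUPS

Now let the groups be the cells $x\in\{0,\dots,G-1\}^K$, so that $\log N=K\log G$. By Theorem 3.3, a family of structures permits learning with $\mathrm{poly}(K,G,d,1/\varepsilon)$ samples if and only if it permits auditing with $\mathrm{poly}(K,G,1/\varepsilon)$ samples.

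### 4.1 MAIN RESULTS

A profile has *interaction order $r$* if it is a sum of functions of at most $r$ attributes each. It is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, and *submodular* if the reverse inequality holds. When attribute values are levels of severity, supermodularity says that each shift hurts at least as much in the presence of other shifts.

**Proposition 4.1.**

*(a) For profiles of interaction order $r$, $\kappa(0)\le\sum_{j\le r}\binom Kj(G-1)^j$.*

*(b) For supermodular profiles, $\kappa(0)\le(K(G-1)+1)^2$.*

*(c) Let $G=2$ and $K\ge32$. For submodular profiles in which changing one attribute changes the risk by at most $3/K$, $\kappa(1/16)\ge e^{K/8}/64$.*

Thus group explosion disappears in (a), for fixed $r$, and in (b), but no algorithm avoids it in (c). For example, a finite class with supermodular risks can be learned at constant confidence from
$$O\big((\log|\mathcal H|+K^3G^2\log G)/\varepsilon^2\big)$$
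samples. In contrast, estimating all cell risks of even one supermodular model needs exponentially many samples (Appendix B.1).

The assumptions need only hold approximately. Allowing all profiles within sup-distance $\eta$ of $\mathcal F$ preserves (2), with $\varepsilon$ replaced by $\varepsilon+2\eta(1+\sqrt\kappa)$, by the triangle inequality. For linear structures, this amplification of $\eta$ is familiar from Lattimore et al. (2020).

### 4.2 LIMITS OF THE CHARACTERIZATION

**Proposition 4.2.**

*(a) For infinitely many $N$, there is a nonconvex set of profiles containing the constants for which $\mathrm{Audit}(\varepsilon)=O(\log N\log\log N/\varepsilon^2)$ but $\mathrm{Learn}(\lceil\log_2N\rceil,1/8)=\Omega(N)$.*

*(b) For $G=2$, interaction order $1$ and $\varepsilon\le1/400$, some class of $2^K$ hypotheses requires $\Omega(K^2/\varepsilon^2)$ samples.*

In (b), both $\kappa$ and $\log|\mathcal H|$ are $O(K)$. The factor $\log N$ in Theorem 3.1(b) is therefore necessary, and that bound is tight up to constants in this example.

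## 5 CONCLUSION

Under a convex assumption on group risks, group explosion obstructs training exactly when it obstructs the evaluation of a single model. The result has four limitations. It uses on-demand sampling and does not cover a fixed dataset with missing cells. The assumption must hold for every hypothesis in the class. The algorithms are not claimed to be computationally efficient. Finally, the powers of $L$ for VC classes are large and unoptimized, which matters because $L$ grows with $K$. Whether VC classes can attain the finite-class rate, up to logarithms in $d/\varepsilon$ and $\log N$, remains open.

## A THEORETICAL ANALYSIS

Section A.1 lists standard tools. Sections A.2 and A.3 construct certificates and prove Theorem 3.1(b,c). Sections A.4–A.6 prove Theorem 3.1(a). Section A.7 proves Theorems 3.2 and 3.3.

### A.1 STANDARD TOOLS

**Minimax theorem.** Minimum and maximum can be exchanged for a function that is affine in each of two variables ranging over nonempty compact convex sets in finite dimension.

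**Freedman's inequality** (Freedman, 1975). Suppose that $n$ martingale differences have absolute value at most $a$ and conditional variance at most $\sigma^2$. Their sum exceeds $n\varepsilon$ with probability at most $\exp(-n\varepsilon^2/(2\sigma^2+2a\varepsilon/3))$.

**Net bound** (Blumer et al., 1989). Let a family of sets have growth function $\Pi$, and let $n\ge8/\beta$. The probability that some member of measure at least $\beta$ misses all of $n$ independent points is at most $2\Pi(2n)2^{-\beta n/2}$. For VC dimension at most $d$, Sauer's lemma gives $\Pi(n)\le(n+1)^d$.

### A.2 CONSTRUCTING AND EVALUATING CERTIFICATES

**Lemma A.1 (Existence and Splicing).** *Let $0<\varepsilon\le1$ and $\kappa\ge\kappa(\varepsilon)$.*

*(a) Every $\bar f\in\mathcal F$ has a certificate $U[\bar f]\in\mathcal U_{10\kappa}$ such that every coordinate of $U[\bar f]\bar f$ equals $M(\bar f)+\varepsilon$.*

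*(b) Given $U^1,\dots,U^n\in\mathcal U_s$ and any map $i:[N]\to[n]$, there is $U\in\mathcal U_{ns}$ with $(Uf)(g)=(U^{i(g)}f)(g)$ for all $f$ and $g$.*

*Proof.* (a) Take $q$ from (2) and fix $g$. With $a$ ranging over functions on the support of $q$,
$$\max_{f\in\mathcal F}\ \min_{\|a\|_q\le\sqrt\kappa}\Big\{f(g)-\sum_jq(j)a(j)\big(f(j)-\bar f(j)\big)\Big\}\le M(\bar f)+\varepsilon.$$
By the minimax theorem, a single $a_g$ works for all $f$. Set $A_{gj}=q(j)a_g(j)$ and $b_g=M(\bar f)+\varepsilon-(A\bar f)(g)$. Then $\sum_jA_{gj}^2/q(j)\le\kappa$ and $|b_g|\le2+\sqrt\kappa\le3\sqrt\kappa$.

(b) Take row $g$ from $U^{i(g)}$ and average the $n$ sampling designs. □

The next lemma runs Hedge on certificates. Fix a positive $\pi\in\Delta$, together with $\rho\ge0$, $s\ge1$ and $0<\varepsilon\le1$. Put $\lambda_t=s/\varepsilon+t\rho$ and $S_0=0$. At step $t$:

1. Set $p_t\propto\pi\exp(S_{t-1}/\lambda_t)$.
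2. Let $U_t\in\mathcal U_s$ and $f_t\in\mathcal F$ be determined by the past. The algorithm need not know $f_t$.
3. Form the estimate $\tilde X_t$ of $U_tf_t$ from (3), clip its coordinates to $[-\lambda_0,\lambda_0]$ to obtain $X_t$, and set $S_t=S_{t-1}+X_t$.

**Lemma A.2 (Hedge on Certificates).** *If $n\ge20s\log(eN/\delta)/\varepsilon^2$, then with probability at least $1-\delta$, the vector $u=S_n/n$ satisfies*
$$u\ge\frac1n\sum_tf_t-3\varepsilon,\qquad \Phi_{\pi,\rho+\varepsilon/\Lambda}(u)\le\frac1n\sum_t\big[\langle p_t,U_tf_t\rangle-\rho\,\mathrm{KL}(p_t\|\pi)\big]+5\varepsilon.$$

*Proof.* **Step 1: Concentration.** Since $|X_t-\tilde X_t|\le\tilde X_t^2/\lambda_0$, clipping changes each conditional mean by at most $2\varepsilon$. Hence $X_t(g)$ has conditional mean at least $f_t(g)-2\varepsilon$. The variable
$$W_t=\langle p_t,X_t\rangle+\langle p_t,X_t^2\rangle/\lambda_0$$
has conditional mean at most $\langle p_t,U_tf_t\rangle+4\varepsilon$, and $|W_t|\le2\langle p_t,|X_t|\rangle$.

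After centering, each of these $N+1$ sequences is bounded by $4s/\varepsilon$ and has conditional variance at most $8s$. By Freedman's inequality and a union bound, with probability at least $1-\delta$ the first claim holds and
$$\sum_tW_t\le\sum_t\langle p_t,U_tf_t\rangle+5n\varepsilon.$$

**Step 2: Telescoping.** Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi_{\pi,\lambda_t}(S_t)-\Phi_{\pi,\lambda_t}(S_{t-1})=\lambda_t\log\langle p_t,e^{X_t/\lambda_t}\rangle\le W_t.$$
Because $p_t$ attains the maximum in (1),
$$\Phi_{\pi,\lambda_t}(S_{t-1})=\langle p_t,S_{t-1}\rangle-\lambda_t\mathrm{KL}(p_t\|\pi)\le\Phi_{\pi,\lambda_{t-1}}(S_{t-1})-\rho\,\mathrm{KL}(p_t\|\pi).$$
Sum over $t$ and divide by $n$. The second claim follows because $\Phi_{\pi,\lambda_n}(S_n)/n=\Phi_{\pi,\lambda_n/n}(u)$ and $\lambda_n/n\le\rho+\varepsilon/\Lambda$. □

### A.3 AUDITING AND FINITE CLASSES

*Proof of Theorem 3.1(b,c).* Let $s=10\kappa(\varepsilon)$ and fix $p\in\Delta$. For each $f\in\mathcal F$, the certificate $U=U[f]$ and a point mass $w$ on a worst group satisfy
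$$\langle p,Uf\rangle-\langle w,f\rangle\le\varepsilon.$$
By the minimax theorem, a single pair $(U(p),w(p))\in\mathcal U_s\times\Delta$ satisfies this for all $f$. Apply Lemma A.2 with uniform $\pi$, $\rho=0$ and $U_t=U(p_t)$. Writing $w_t=w(p_t)$, we obtain
$$M\Big(\frac1n\sum_tf_t\Big)-3\varepsilon\le M(u)\le\frac1n\sum_t\langle w_t,f_t\rangle+7\varepsilon.\tag{4}$$

For (c), take $f_t=f$ and output $M(u)$. The error is at most $7\varepsilon$.

For (b), follow the two-player scheme of Haghtalab et al. (2022). Let $\mu_t$ be ordinary Hedge on $\mathcal H$, updated after step $t$ with one further sample from $\sum_gw_t(g)P_g$, and take $f_t=r_{\mu_t}$. Let $\mu^*$ be an optimal mixture. Hedge has regret $O(\sqrt{n\log|\mathcal H|})$, so Azuma's inequality gives, with probability at least $1-\delta$,
$$\frac1n\sum_t\langle w_t,f_t\rangle\le\frac1n\sum_t\langle w_t,r_{\mu^*}\rangle+\varepsilon\le M(r_{\mu^*})+\varepsilon$$
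once $n\ge C\log(|\mathcal H|/\delta)/\varepsilon^2$. By (4), the average of the $\mu_t$ has excess risk at most $11\varepsilon$. Rescaling $\varepsilon$ and $\delta$ proves both claims. □

### A.4 ONE WEIGHTING FOR AN ENTIRE ROUND

**Lemma A.3 (Weights).** *Let $0<\varepsilon\le1$, $\alpha\ge\varepsilon$, $v\ge0$ and $\kappa\ge\kappa(\varepsilon)$. Put*
$$m=\lceil\alpha\Lambda/\varepsilon\rceil,\qquad\rho=32\alpha\Lambda,\qquad s=10\kappa\lceil200m^3\Lambda\rceil.$$
*For every positive $\pi\in\Delta$, there is $w\in\Delta$ such that every profile in*
$$\mathcal G=\{f\in\mathcal F:\ M(f)\le v+\alpha,\ \langle w,(f-v)_+\rangle\le\varepsilon\}$$
*has a certificate $U\in\mathcal U_s$ with $\Phi_{\pi,\rho}(Uf)\le v+64\varepsilon$.*

The idea is to certify averages of independent random profiles, and then transfer these certificates back to the individual profiles.

*Proof.* The proof has five steps.

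**Step 1: Pass to a distribution over bad profiles.** Let $\mathcal B$ be the set of $f\in\mathcal F$ with $M(f)\le v+\alpha$ that have no such certificate. If $\mathcal B$ is empty, any $w$ works. Otherwise, it suffices to show that every vector in the convex hull of $\{(f-v)_+:f\in\mathcal B\}$ has a coordinate above $2\varepsilon$. The minimax theorem, applied to the closure of this hull, then gives $w$ with $\langle w,(f-v)_+\rangle\ge2\varepsilon$ on $\mathcal B$, so that $\mathcal G\cap\mathcal B=\emptyset$.

Suppose instead that a finitely supported distribution $\nu$ on $\mathcal B$ satisfies
$$\mathbb E_{f\sim\nu}(f(g)-v)_+\le2\varepsilon\qquad\text{for every }g.$$

**Step 2: Certify all prefix averages.** Draw $f_1,\dots,f_m$ independently from $\nu$, and let
$$\Gamma=\max_g\sum_{i\le m}(f_i(g)-v)_+.$$
The summands lie in $[0,\alpha]$, and $m\varepsilon\le2\alpha\Lambda$. Since $e^x\le1+2x$ on $[0,1]$,
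$$\Pr(\Gamma>14\alpha\Lambda)\le Ne^{-14\Lambda}(1+4\varepsilon/\alpha)^m\le Ne^{-6\Lambda}<\tfrac1{200}.$$
Fix a choice of the map $\bar f\mapsto U[\bar f]$ from Lemma A.1. Put $\bar f_k=(f_1+\dots+f_k)/k$, $U^k=U[\bar f_k]$ and $B=16\alpha\Lambda$. Certificates are affine. Hence, whenever $\Gamma\le14\alpha\Lambda$, for all $k\le m$ and all $g$,
$$\sum_{i\le k}\big((U^kf_i)(g)-v\big)=k\big(M(\bar f_k)+\varepsilon-v\big)\le\Gamma+m\varepsilon\le B.\tag{5}$$

**Step 3: Give each profile its own certificate.** For $f$ in the support of $\nu$, define the random certificate
$$\tilde U_f=U\big[(f+f_2'+\dots+f_k')/k\big],$$
where $k$ is uniform on $[m]$ and the $f'_i$ are independent draws from $\nu$. It takes finitely many values. Put $\theta=1/(200m^3)$ and define the quantile
$$\xi_g(f)=\min\big\{t:\Pr\big((\tilde U_ff)(g)-v\le t\big)\ge\theta\big\}.$$
By definition,
$$\Pr\big((\tilde U_ff)(g)-v<\xi_g(f)\big)<\theta.\tag{6}$$
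The event $k=1$ has probability $1/m\ge\theta$. Therefore $\xi_g(f)\le M(f)+\varepsilon-v\le2\alpha\le B$.

Draw $\lceil\Lambda/\theta\rceil$ independent copies of $\tilde U_f$. With probability at least $1-Ne^{-\Lambda}>0$, every $g$ has a copy with $(\tilde U_ff)(g)-v\le\xi_g(f)$. Fix such an outcome and splice the copies by Lemma A.1(b). This gives $\bar U_f\in\mathcal U_s$ with
$$(\bar U_ff)(g)-v\le\xi_g(f)\qquad\text{for every }g.\tag{7}$$

**Step 4: Obtain a random walk with independent increments.** Fix $g$ and let $Q_k=\sum_{i\le k}\xi_g(f_i)$. For $i\le k$, the law of $U^k$ given $f_i=f$ is the law of $\tilde U_f$ conditioned on that value of $k$. By (6),
$$\Pr\big((U^kf_i)(g)-v<\xi_g(f_i)\big)\le m\theta.$$
A union bound over at most $m^2$ pairs $(i,k)$, together with (5), gives
$$\Pr\Big(\max_{k\le m}Q_k>B\Big)\le m^3\theta+\tfrac1{200}=\tfrac1{100}.\tag{8}$$

**Step 5: Bound an exponential moment.** We iterate (8) in the manner of Hoffmann-Jørgensen (1974). The increments of $Q$ are i.i.d. and at most $B$. When the walk first exceeds $2jB$, it is therefore at most $(2j+1)B$. To exceed $2(j+1)B$, it must then gain more than $B$ within at most $m$ further steps. The Markov property and (8) give
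$$\Pr\Big(\max_{k\le m}Q_k>2jB\Big)\le100^{-j}\qquad(j\ge1).$$
Since $\rho=2B$,
$$\big(\mathbb E_\nu e^{\xi_g(f)/\rho}\big)^m=\mathbb Ee^{Q_m/\rho}\le\sum_{j\ge0}e^{j+1}100^{-j}\le e^2.$$
This holds for each $g$. Take $m$-th roots, average over $g\sim\pi$, and use (7):
$$\mathbb E_\nu\sum_g\pi(g)\exp\!\Big(\frac{(\bar U_ff)(g)-v}\rho\Big)\le e^{2/m}.$$
Some $f$ in the support of $\nu$ therefore has $\Phi_{\pi,\rho}(\bar U_ff)\le v+2\rho/m\le v+64\varepsilon$. This contradicts $f\in\mathcal B$. □

The certificate in Lemma A.3 depends on the unknown profile. The next statement removes this dependence.

**Corollary A.4 (Estimate).** *In the setting of Lemma A.3, an algorithm uses $O(s\log(eN/\delta)/\varepsilon^2)$ error bits from an unknown $f\in\mathcal G$ and, with probability at least $1-\delta$, returns $u$ such that*
$$u\ge f-3\varepsilon,\qquad\Phi_{\pi,2\rho}(u)\le v+69\varepsilon.$$

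*Proof.* The set $\mathcal G$ is compact and convex, and it contains $0$. Fix $p\in\Delta$. By Lemma A.3 and (1), every $f\in\mathcal G$ has some $U\in\mathcal U_s$ with
$$\langle p,Uf\rangle-\rho\,\mathrm{KL}(p\|\pi)\le v+64\varepsilon.$$
By the minimax theorem, a single $U(p)$ works for all $f\in\mathcal G$. Apply Lemma A.2 with $U_t=U(p_t)$ and $f_t=f$, and note that $\rho+\varepsilon/\Lambda\le2\rho$. □

### A.5 FILTERING THE HYPOTHESIS CLASS

**Lemma A.5 (Filter).** *Let $w\in\Delta$, $v\ge0$ and $\varepsilon,\delta\in(0,\frac12]$, and put $\ell=\log(d/(\varepsilon\delta))$. Fix any $h^*\in\mathcal H$, unknown to the algorithm. Using $O(d\ell^3/\varepsilon^2)$ samples, one can select a subset of $\mathcal H$ such that, with probability at least $1-\delta$:*

*(a) every selected $h$ satisfies $\langle w,(r_h-v)_+\rangle\le\varepsilon$;*

*(b) if $M(r_{h^*})\le v$, then $h^*$ is selected.*

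*Proof.* Let $J=\lceil\log_2(2/\varepsilon)\rceil$. For each scale $a\in\{2^{-1},\dots,2^{-J}\}$ and a large constant $C$, set
$$\beta_a=\frac\varepsilon{4Ja},\qquad n_a=\Big\lceil\frac{Cd\ell}{\beta_a}\Big\rceil,\qquad k_a=\Big\lceil\frac{2\log(2Jn_a/\delta)}{a^2}\Big\rceil.$$
A *bag* at scale $a$ is obtained by drawing $g\sim w$ and then $k_a$ samples from $P_g$. A hypothesis *fails* the bag if its empirical error on it exceeds $v+a/2$. Draw $n_a$ independent bags at each scale and select the hypotheses that fail none. Since every scale satisfies $a>\varepsilon/4$, the number of samples is
$$\sum_an_ak_a=O\Big(\sum_a\frac{d\ell^2J}{\varepsilon a}\Big)=O(d\ell^3/\varepsilon^2).$$

If $M(r_{h^*})\le v$, Hoeffding's inequality shows that $h^*$ fails each bag with probability at most $e^{-k_aa^2/2}\le\delta/(2Jn_a)$. So (b) fails with probability at most $\delta/2$.

On $2n_a$ bags, the class produces at most $(2n_ak_a+1)^d$ failure patterns. For large $C$, the net bound shows that, with probability at least $1-\delta/2$, every selected $h$ fails a fresh bag with probability less than $\beta_a$, at every scale. If $r_h(g)>v+a$, then $h$ fails a bag from $g$ with probability at least $1/2$, again by Hoeffding's inequality. Hence
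$$w\{g:r_h(g)>v+a\}\le2\beta_a.$$
For $x\le1$, we have $x_+\le2^{-J}+\sum_aa\,\mathbf 1\{x>a\}$. It follows that $\langle w,(r_h-v)_+\rangle\le\varepsilon/2+\sum_a2a\beta_a=\varepsilon$. □

### A.6 THE RECURSION

*Proof of Theorem 3.1(a).* Let $\varepsilon_0=\varepsilon/102$ and $\kappa=\kappa(\varepsilon_0)$. Fix $h^*$ with $M(r_{h^*})\le\mathrm{OPT}+\varepsilon_0$. For a target $v$, run $\mathrm{Train}(\mathcal H,\varepsilon_0)$. Calls at depth $j$ have accuracy $\varepsilon_j=R^j\varepsilon_0$, and $\kappa\ge\kappa(\varepsilon_j)$. Every subroutine uses fresh samples and has a deterministic budget.

**Step 1: Control failures.** Since $T\le R^2/2$, there are at most
$$T^j\le2^{-j}(\varepsilon_j/\varepsilon_0)^2\tag{9}$$
calls at depth $j$. Only calls with $\varepsilon_j<1/100$ perform any rounds, so a run has at most $2T/\varepsilon_0^2$ rounds. We will try $\lceil\log_2(1/\varepsilon_0)\rceil$ targets. Give each subroutine a sufficiently small failure probability $\delta'$, with $\log(1/\delta')=O(L)$. With probability at least $1-\delta$, every subroutine whose input meets its hypotheses then meets its guarantee. Assume that this event occurs.

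**Step 2: Prove correctness.** We claim that every completed call $\mathrm{Train}(V,\varepsilon_j)$ returns a mixture on $V$ with worst-group risk at most $v+100\varepsilon_j$. This is immediate if $100\varepsilon_j\ge1$.

Otherwise, let $f_t=r_{\mu_t}$, which lies in $\mathcal F$ by convexity. By induction, $M(f_t)\le v+\alpha$ and $\mu_t$ is supported on $V_t$. Lemma A.5(a) and Jensen's inequality give $\langle w_t,(f_t-v)_+\rangle\le\varepsilon_j$. Corollary A.4 therefore applies to $f_t$. The updates of $\pi_t$ telescope:
$$\Phi_{\pi_1,2\rho}\Big(\sum_tu_t\Big)=\sum_t\Phi_{\pi_t,2\rho}(u_t)\le T(v+69\varepsilon_j).$$
Since $\pi_1$ is uniform and $2\rho\Lambda/T\le16\varepsilon_j$,
$$M\Big(\frac1T\sum_tf_t\Big)\le M\Big(\frac1T\sum_tu_t\Big)+3\varepsilon_j\le v+88\varepsilon_j.$$
This proves the claim. Moreover, if $v\ge M(r_{h^*})$, then $h^*$ passes every filter and the run does not abort.

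**Step 3: Find the target.** Start with $v_-=0$, $v_+=1$ and any stored hypothesis. Run the algorithm with the midpoint as target. If it aborts, move $v_-$ to the midpoint. Otherwise, move $v_+$ there and store the output. Throughout, $v_-\le M(r_{h^*})$, and the stored mixture has worst-group risk at most $v_++100\varepsilon_0$. Once $v_+-v_-\le\varepsilon_0$, this is at most $\mathrm{OPT}+102\varepsilon_0$.

**Step 4: Count samples.** At every depth, $m=\lceil100R\Lambda\rceil=O(\Lambda^3)$, so $s=O(\kappa\Lambda^{10})$. Excluding its recursive call, a round at depth $j$ costs $O((dL^3+\kappa L^{11})/\varepsilon_j^2)$. Each call has $T=O(L^4)$ rounds. By (9), a run costs $O((dL^7+\kappa L^{15})/\varepsilon_0^2)$, and there are $O(L)$ runs. □

### A.7 LOWER BOUNDS

*Proof of Theorem 3.2.* Suppose that an auditor or a learner uses $n$ samples. We may pad it to use exactly $n$.

**Step 1: Build a test.** Fix $\bar f'\in\mathcal F\cap[\frac14,\frac34]^N$. We construct a test that uses $n$ error bits from an unknown $f'\in\mathcal F$. With probability at least $0.99$, it accepts if $f'=\bar f'$ and rejects if $M(f')\ge M(\bar f')+6\varepsilon$.

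An auditor gives such a test directly. For a learner, let $\mathcal H$ consist of the two coordinate maps on $\{0,1\}^2$. Put $v=M(\bar f')+3\varepsilon$ and simulate $P_g=\mathrm{Bernoulli}(v)\otimes\mathrm{Bernoulli}(f'(g))$. Both profiles belong to $\mathcal F$. A mixture with weight $t$ on the second hypothesis has worst-group risk $(1-t)v+tM(f')$. Success requires $t\ge2/3$ in the first case and $t\le1/3$ in the second.

**Step 2: Extract sampling designs.** Fix $\bar f\in\mathcal F$ and let $J=\lceil\log_2(1/\varepsilon)\rceil$. For $\lambda\in\{2^{-1},\dots,2^{-J}\}$ and $f\in\mathcal F$, write
$$f_\lambda=(1-\lambda)/2+\lambda f\in\mathcal F\cap[\tfrac14,\tfrac34]^N.$$
Let $q_\lambda(g)$ be the expected fraction of queries to $g$ when the test for $\bar f_\lambda$ is run on $\bar f_\lambda$.

Suppose that $\lambda(M(f)-M(\bar f))\ge6\varepsilon$. By data processing, the KL divergence between the transcripts under $\bar f_\lambda$ and $f_\lambda$ exceeds $1$. For Bernoulli parameters $a,b\in[\frac14,\frac34]$, the divergence is at most $\frac{16}3(a-b)^2$. The chain rule thus gives
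$$\tfrac{16}3\,n\lambda^2\|f-\bar f\|_{q_\lambda}^2\ge1.$$

**Step 3: Combine the designs.** Let $q=J^{-1}\sum_\lambda q_\lambda$. If $\gamma=M(f)-M(\bar f)>12\varepsilon$, choose $\lambda$ with $6\varepsilon<\lambda\gamma\le12\varepsilon$. Then
$$\gamma\le12\varepsilon/\lambda\le\sqrt{\kappa'}\,\|f-\bar f\|_q,\qquad\text{where }\kappa'=768Jn\varepsilon^2.$$
Taking $\bar f=0$ and $f=1$ shows that $\kappa'\ge1$. Hence $\kappa(12\varepsilon)\le\kappa'$, which proves both bounds involving $\kappa$.

**Step 4: The VC term.** Take all $P_g$ equal, so that every profile is constant, and draw one hypothesis from the learner's mixture. By Markov's inequality, its excess risk is at most $1000\varepsilon$ with probability at least $0.989$. Agnostically learning a binary class of VC dimension $d$, with accuracy $\varepsilon'<1/64$ and failure probability below $1/64$, needs $\Omega(d/\varepsilon'^2)$ samples (Anthony & Bartlett, 1999, Theorem 5.2). Hence $n=\Omega(d/\varepsilon^2)$. □

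*Proof of Theorem 3.3.* Theorem 3.1(c) gives $\mathrm{Audit}(84\varepsilon)=O(\kappa(12\varepsilon)L/\varepsilon^2)$. Substituting into the learning bound of Theorem 3.2 proves the left inequality. The auditing bound of Theorem 3.2 gives $\kappa(\varepsilon/102)=O(\varepsilon^2L\,\mathrm{Audit}(\varepsilon/1224))$. Substituting into Theorem 3.1(a) proves the right inequality. □

## B PROOFS FOR SECTION 4

### B.1 PROOF OF PROPOSITION 4.1

**(a)** The profiles lie in a linear space of dimension $D=\sum_{j\le r}\binom Kj(G-1)^j$. Every $D$-dimensional space of functions on a finite set admits a design $q$ with $\|u\|_\infty\le\sqrt D\|u\|_q$ throughout the space (Kiefer & Wolfowitz, 1960). Apply this to $u=f-\bar f$.

**(b)** We use the greedy duality of Edmonds (1970), in its form for products of chains (see Bach, 2019). Let $n=K(G-1)$. A *chain* $\sigma$ is a sequence $x^0<\dots<x^n$ from the bottom cell to the top cell, in which step $i$ raises one attribute $k_i$ by one, to level $l_i$. For a cell $y$, define the linear functional
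$$T_y^\sigma f=f(x^0)+\sum_{i:\,l_i\le y_{k_i}}\big(f(x^i)-f(x^{i-1})\big).$$
If $l_i\le y_{k_i}$, supermodularity applied to $x^i\wedge y$ and $x^{i-1}$ gives
$$f(x^i\wedge y)-f(x^{i-1}\wedge y)\le f(x^i)-f(x^{i-1}).$$
Otherwise, $x^i\wedge y=x^{i-1}\wedge y$. Summing over $i$ gives $f(y)\le T_y^\sigma f$ for every supermodular $f$.

Given a distribution $p$ on cells, order the pairs $(k,l)$ by decreasing $\Pr_{y\sim p}(y_k\ge l)$, breaking ties by increasing $l$. This defines a chain $\sigma$. Call the ordered probabilities $\theta_1,\dots,\theta_n$, and put $\theta_0=1$ and $\theta_{n+1}=0$. Then
$$\mathbb E_{y\sim p}T_y^\sigma\bar f=\sum_{i=0}^n(\theta_i-\theta_{i+1})\bar f(x^i)\le M(\bar f).$$
By the minimax theorem, some distribution over chains satisfies $\mathbb E_\sigma T_y^\sigma\bar f\le M(\bar f)$ for all $y$. Let $q$ be the law of a uniformly random point on this random chain. Each $f(x^i)$ has coefficient in $\{-1,0,1\}$ in $T^\sigma_yf$, so
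$$f(y)\le M(\bar f)+\mathbb E_\sigma T_y^\sigma(f-\bar f)\le M(\bar f)+(n+1)\|f-\bar f\|_q.$$

**(c)** We adapt the construction of Feige et al. (2011). Identify the cells with $\{\pm1\}^K$, let $\psi(t)=\frac12(|t|-\frac12)_+^2$, and define
$$\bar f(x)=\frac12-\frac12\Big(\frac{\langle\mathbf 1,x\rangle}K\Big)^2,\qquad f_y(x)=\bar f(x)+\psi\Big(\frac{\langle y,x\rangle}K\Big),\qquad y\in\{\pm1\}^K.$$
The mixed second differences of $\bar f$ equal $-4/K^2$. Those of the added term are at most $4/K^2$, because $\psi'$ is $1$-Lipschitz. Thus all these profiles are submodular. They take values in $[0,\frac58]$, and changing one attribute changes them by at most $3/K$.

Draw $y$ uniformly subject to $|\langle\mathbf 1,y\rangle|\le K/4$. This condition has probability at least $1/2$ by Chebyshev's inequality, and it implies $f_y(y)\ge M(\bar f)+3/32$. For every fixed $x$, Hoeffding's inequality gives
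$$\Pr_y\big(f_y(x)\ne\bar f(x)\big)\le4e^{-K/8}.\tag{10}$$
Since $\psi\le1/8$ on $[-1,1]$, for every $q$ some $y$ has $\|f_y-\bar f\|_q^2\le e^{-K/8}/16$. Substituting into (2) with $\varepsilon=1/16$ gives $\kappa\ge e^{K/8}/64$. □

The profiles $1-\bar f$ and $1-f_y$ are supermodular and differ by $1/8$ at the cell $y$. By (10), an algorithm making $t$ queries to $1-\bar f$ visits a cell where they differ with probability at most $4te^{-K/8}$. Estimating every coordinate of a supermodular profile within $1/20$ therefore needs $\Omega(e^{K/8})$ samples.

### B.2 PROOF OF PROPOSITION 4.2

**(a)** Let $n=2^k$. Use $k$ *address* groups, $n$ *flag* groups and $n$ *hidden* groups. For $i\in[n]$ and $j\in\{0,\dots,n\}$, let $f_{i,j}$ encode $i$ in binary on the address groups, using the values $0$ and $1/4$. If $j\ne0$, it equals $1$ on flag $i$ and on hidden group $j$. All its other coordinates are $0$. Admit these profiles and the constants.

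An auditor estimates the address groups, decodes $i$, estimates flag $i$, and reports its largest estimate. This costs $O(k\log(2k)/\varepsilon^2)$ samples.

For learning, let $h_1,\dots,h_n$ be the coordinate maps on $\{0,1\}^n$, a class of VC dimension at most $k$. Draw $i^*,j^*\in[n]$ independently and uniformly. Choose product distributions $P_g$ such that $r_{h_{i^*}}=f_{i^*,0}$ and $r_{h_i}=f_{i,j^*}$ for $i\ne i^*$. Since $\mathrm{OPT}\le1/4$, success on hidden group $j^*$ requires weight at least $5/8$ on $h_{i^*}$.

Compare this with a reference instance that has the same address groups, in which flag $i$ always returns the $i$-th unit vector and every hidden group returns $0$. The two runs coincide until flag $i^*$ or hidden group $j^*$ is sampled, and the reference run is independent of $(i^*,j^*)$. A learner with $t$ samples therefore succeeds with probability at most $(2t+1)/n$.

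**(b)** Let $a=100\varepsilon\le1/4$, and let $y^*\in\{\pm1\}^K$ be unknown. A sample from cell $x\in\{\pm1\}^K$ consists of $x$ and three independent variables: a fair coin, a uniform $\zeta\in[0,1]$, and a bit $Y$ with mean $\frac12+a\langle y^*,x\rangle/K$. For $y\in\{\pm1\}^K$, let $h_y$ equal $Y$ on heads and $\mathbf 1\{\zeta\le\frac12-a\langle y,x\rangle/K\}$ on tails. Its profile is additive:
$$r_{h_y}(x)=\frac12+\frac a{2K}\langle y^*-y,x\rangle.$$
The excess worst-cell risk of a mixture is $a$ times its expected normalized Hamming distance from $y^*$. A learner therefore yields an estimator of $y^*$ with expected normalized Hamming error at most $0.02$.

Changing one coordinate of $y^*$ changes the law of a sample from any cell by $O(a^2/K^2)$ in KL divergence. By the chain rule and Pinsker's inequality, neighboring instances produce $t$-sample transcripts at total variation distance $O(a\sqrt t/K)$. Under a uniform prior on $y^*$, each coordinate is thus estimated incorrectly with probability at least $\frac12-O(a\sqrt t/K)$. This forces $t=\Omega(K^2/\varepsilon^2)$. □
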